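# Complex moment-based method with quantile transformation for computing interior singular triplets with asymptotically one linear solve each

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many shifted linear systems must be solved to compute the $t$ singular triplets whose singular values lie in a given interval. We propose a complex moment-based method with rational moments whose poles are quantiles of the spectrum. Its error bound has no factor exponential in the number of moments. Consequently, once $t$ exceeds a polylogarithmic threshold, $(1+o(1))t$ solves suffice. They use polylogarithmically many shifts, and all but polylogarithmically many of them form one parallel sweep. We assume that the spectrum keeps a small distance from the end points and has no very large, very tight cluster. A tiny random diagonal perturbation of $A^{\rm T}A$ enforces both conditions. Conversely, for sufficiently large matrices accessed only through solves, every algorithm needs $t$ solves in the worst case, and every algorithm whose shifts are fixed in advance needs order $t\log(1/\varepsilon)$ solves for accuracy $\varepsilon$.

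## 1 Introduction

Let $A\in\mathbb R^{m\times n}$ $(m\ge n)$ have singular triplets $(\sigma_i,u_i,v_i)$. We want the $t$ triplets with $\sigma_i\in[a,b]$. Their right singular vectors span an invariant subspace of $H=A^{\rm T}A$, and the triplets follow from this subspace by a two-sided projection.

Contour integral methods [2, 3] obtain the subspace from many independent shifted linear systems. Imakura and Sakurai [1] developed such a method for singular triplets. They observed that a change of variable $z=g(\cdot)$ suited to the distribution of the singular values can improve the accuracy greatly, and they used an exponential $g$ for values spread evenly on a logarithmic scale. The parallelism has a price: their real-data experiments solve about twelve complex systems per triplet. This suggests two questions. How few solves does a parallel method need? Is it necessary to adapt the method to the spectrum?

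We answer both for large $t$. Let $\ell$ denote a logarithm of the dimension, the inverse accuracy and an inverse separation parameter.

- **Conditioning.** Suppose that at most $p$ eigenvalues lie between consecutive poles, at distance at least $\delta$ from them. A Gaussian block with slightly more than $p$ columns then gives a moment matrix whose smallest singular value is at least of order $\delta^4/p$. The number of poles enters only through a logarithm in the oversampling (Theorem 1).
- **Upper bound.** If $t\gtrsim(\ell/\eta)^5$ and two mild separation conditions hold, then $(1+\eta)t$ solves suffice. Locating the poles takes $O(\ell^5/\eta)$ solves. All the others are mutually independent and share $O(\ell^2/\eta)$ shifts (Theorem 3). A random diagonal perturbation removes the separation conditions (Corollary 1).
- **Lower bounds.** For sufficiently large $n$, on a class of matrices satisfying these separation conditions, $t$ solves are necessary. Shifts fixed in advance require order $t\log(1/\varepsilon)$ solves, even if the right-hand sides are chosen sequentially. A bounded number of adaptively chosen shifts does no better (Theorem 4).

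Thus the optimal leading constant is one, it is attained essentially in a single parallel sweep, and adaptation to the spectrum is indispensable. The results are asymptotic, and we report no numerical experiments.

Section 2 reviews moment methods and related work. Section 3 derives and analyses the proposed method. Section 4 proves the lower bounds, and Section 5 concludes.

We use the following notation. $H\in\mathbb R^{n\times n}$ is symmetric with spectrum in $[0,1]$. Its *target* eigenvalues $\lambda_1\le\dots\le\lambda_t$, $t\ge1$, are those in $\Omega=[\alpha,\beta]\subset[0,1]$, and $\mathcal U$ is their invariant subspace. A subspace is *$\varepsilon$-accurate* if it has dimension $t$ and the sine of its largest angle with $\mathcal U$ is at most $\varepsilon$. A real system $(zI-H)x=y$ counts as one solve and a complex one as two. We write $\mathcal R(\cdot)$ for the range and $\|\cdot\|$ for the 2-norm. The constants $c,C,C_0,\dots$, and those in $O(\cdot)$, are absolute.

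## 2 Complex moment-based eigensolvers and their cost

A quadrature rule with $N$ nonreal nodes $z_j$ and weights $\omega_j$, symmetric about the real axis, defines a filter

$$f(x)=\sum_{j=1}^N\frac{\omega_j}{z_j-x}$$

that approximates the indicator function of $\Omega$. Given $V_{\rm in}\in\mathbb R^{n\times L}$, the block Sakurai–Sugiura method forms the moments $H^kf(H)V_{\rm in}$, $k=0,\dots,M-1$, with $LM\ge t$. It costs $NL$ solves, that is, at least $N/M$ per eigenvalue. Hence one would like $M$ to be large.

The error bounds of [1, 4] contain a constant that reflects the conditioning of the block Krylov matrix $[V_{\rm in},HV_{\rm in},\dots,H^{M-1}V_{\rm in}]$. For Gaussian $V_{\rm in}$, this conditioning was estimated by Chen, Epperly, Meyer, Musco and Rao [5] and by Kressner and Shao [6]. The latter obtain a factor $\mathrm{gap}^{-(M-1)}$ and show that the exponent is sharp. To compensate for it, $N$ must grow with $M$, and the guaranteed cost keeps a logarithmic factor per eigenvalue.

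Several ideas used below are known.

- Projection onto resolvent samples is the rational Krylov method [7]. It was advocated as a stable alternative to moments in [9], and real poles were studied in [8].
- Beckermann, Güttel and Vandebril [10] describe, in the sense of $n$th-root asymptotics for a single vector, how the densities of poles and eigenvalues govern convergence.
- Spectrum slicing places shifts according to the density of states and then iterates at each shift [11]. Stochastic eigenvalue counting by contour integrals appears in [12].
- A square Cauchy matrix with interlacing nodes is a diagonally scaled orthogonal matrix; see [13]. This concerns one pole, and so one factorization, per eigenvalue.

Our main new ingredient is a polynomial conditioning bound when many eigenvalues, in arbitrary positions, lie between consecutive poles.

## 3 Complex moment-based method with quantile transformation

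### 3.1 Derivation of the proposed method

Let $F(x)$ be the number of target eigenvalues in $[\alpha,x]$, and let $g$ be a generalized inverse of $F$. We place real poles $s_k$ at approximately equal steps in the transformed variable: $s_{k+1}\approx g(k\nu)$ for a step $\nu$. For a spectrum that is uniform on a logarithmic scale, $g$ is essentially the exponential of [1]. Unlike [1], we use $g$ to locate the poles of the moments, so it need not be analytic.

**Definition.** Points $s_1<\dots<s_{M+1}$ in $[0,1]$ with $s_{k+1}-s_k\ge2\delta$ form a *$(p,\delta)$-partition* if the intervals $[s_k+\delta,s_{k+1}-\delta]$, $k=1,\dots,M$, cover the target eigenvalues and each contains at most $p$ of them, counted with multiplicity.

We replace the weight $z^k$ in the moments by $1/(s_k-z)$ and add a residue term:

$$\widehat S_k=\sum_{j=1}^N\frac{\omega_j}{s_k-z_j}(z_jI-H)^{-1}V_{\rm in}+f(s_k)(s_kI-H)^{-1}V_{\rm in},\qquad k=1,\dots,M. \tag{1}$$

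Partial fractions give the exact identity

$$\widehat S_k=f(H)(s_kI-H)^{-1}V_{\rm in}. \tag{2}$$

**Algorithm 1** (block method with rational moments).
*Input:* a $(p,\delta)$-partition, a filter $f$ and a block size $L$.

1. Draw a standard Gaussian matrix $V_{\rm in}\in\mathbb R^{n\times L}$.
2. Solve in parallel at all $z_j$ and at $s_1,\dots,s_M$. Form $\widehat S=[\widehat S_1,\dots,\widehat S_M]$ by (1).
3. Set $\kappa=\delta^4/(162(p+1))$. Let $\widetilde V$ hold the left singular vectors of $\widehat S$ whose singular values exceed $\kappa/2$.
4. If triplets are wanted, compute them from the singular value decomposition of $A\widetilde V$, as in [1].

The cost is $(M+N)L$ solves. We will take $M\gg N$ and $LM\approx t$.

### 3.2 Error analysis of the proposed method

The first lemma rescales the Cauchy matrix so that its rows are evenly spread. The existence of such scalings is due to Barthe and Forster [14, 15]. The point here is that the size of the scaling is bounded independently of $M$.

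**Lemma 1.** *Let the $\lambda_i$ be distinct and let the $s_k$ form a $(p,\delta)$-partition. Put $r=p+1$, $h=\delta/3$ and $\Gamma=[1/(s_k-\lambda_i)]\in\mathbb R^{t\times M}$. Then $\Gamma=\Delta\Phi R$, where*

- *$\Delta$ is diagonal with entries at least $1$;*
- *$\Phi\in\mathbb R^{t\times M}$ has unit rows and $\|\Phi\|^2\le r$;*
- *$R\in\mathbb R^{M\times M}$ satisfies $\sigma_{\min}(R)\ge h^4/(2r)$.*

*Proof.* **Step 1: padding and scaling.** In each cell $(s_k,s_{k+1})$, add the *anchor* $s_k+h$ to the eigenvalues. Then add distinct points of $[s_k+2h,s_k+3h)$ until the cell has exactly $r$ nodes. Call the nodes $x_1,\dots,x_{rM}$, with $x_i=\lambda_i$ for $i\le t$, and let $\widetilde\Gamma=[1/(s_k-x_l)]$. For a set $T$ of $M$ rows, Cauchy's determinant formula gives

$$\det(\widetilde\Gamma_T)^2=\mathrm{const}\cdot\frac{\prod_{l<l'\in T}(x_l-x_{l'})^2}{\prod_{l\in T}\prod_{k\le M}(x_l-s_k)^2}>0. \tag{3}$$

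For $D={\rm diag}(d_l)$ with $d_l=e^{\theta_l}$, consider

$$\log\det(\widetilde\Gamma^{\rm T}D\widetilde\Gamma)=\log\sum_T\det(\widetilde\Gamma_T)^2\prod_{l\in T}d_l .$$

By (3) and $r\ge2$, this function is coercive on the hyperplane $\sum_l\theta_l=0$. Take a minimizer there, and write $D^{1/2}\widetilde\Gamma=\Psi R_0$, where $\Psi$ has orthonormal columns. The partial derivatives are the diagonal entries of $\Pi=\Psi\Psi^{\rm T}$. They are equal at the minimizer and sum to $M$, so $\Pi_{ll}=1/r$ for all $l$.

We claim that

$$d_i/d_j\le r\,h^{-10}\qquad\text{for every } i\le t \text{ and every anchor } x_j. \tag{4}$$

**Step 2: a random set of rows.** Draw $T$ with probability $\mathbb P(T)=\det(\Psi_T)^2$. This is the determinantal measure of $\Pi$ [16]. It satisfies $\mathbb P(l\in T)=\Pi_{ll}$. Given $j\in T$, the set $T\setminus\{j\}$ follows the determinantal measure of

$$\Pi'=\Pi-\Pi e_je_j^{\rm T}\Pi/\Pi_{jj}=\Psi'\Psi'^{\rm T},$$

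where $\Psi'$ has $M-1$ orthonormal columns. Passing from $\Pi$ to $\Pi'$ lowers the diagonal entries, by a total of one.

Let $\mathcal B$ index the $p$ nodes other than the anchor in the cell of $x_i$. Define the event $\mathcal E=\{j\in T,\ T\cap\mathcal B=\emptyset\}$. Since $\sum_{l\in\mathcal B}\Pi'_{ll}\le p/r$, we have $\mathbb P(\mathcal E)\ge1/r^2$.

Put $\pi_l=\mathbb P(l\in T\setminus\{j\}\mid\mathcal E)$. Conditioning on $T\cap\mathcal B=\emptyset$ deletes the rows $\mathcal B$ of $\Psi'$. Hence, with $\psi_l^{\rm T}$ denoting the $l$th row of $\Psi'$,

$$\pi_l=\psi_l^{\rm T}(I-\Psi_{\mathcal B}'^{\rm T}\Psi'_{\mathcal B})^{-1}\psi_l\ge\Pi'_{ll},\qquad l\notin\mathcal B .$$

This second conditioning only moves a mass less than one out of $\mathcal B$. Therefore

$$\sum_l|\pi_l-1/r|\le 1+2=3. \tag{5}$$

**Step 3: an exchange argument.** On $\mathcal E$, replacing $j$ by $i$ is an injection into the event $\{i\in T\}$. By (3), it multiplies the probability of $T$ by

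$$\frac{d_i}{d_j}\,\frac{\rho_T(x_i)^2}{\rho_T(x_j)^2},\qquad \rho_T(x)=\frac{\prod_{l\in T\setminus\{j\}}|x-x_l|}{\prod_{k\le M}|x-s_k|}.$$

Summing over $\mathcal E$ and applying Jensen's inequality gives

$$\frac1r\ge\frac1{r^2}\,\frac{d_i}{d_j}\,e^{-2\mu},\qquad \mu=\mathbb E\big[\log\rho_T(x_j)-\log\rho_T(x_i)\mid\mathcal E\big]. \tag{6}$$

Define $u(y)=\log\max(|x_j-y|,h)-\log\max(|x_i-y|,h)$. All poles are at distance at least $h$ from $x_i$ and $x_j$, and all nodes outside $\mathcal B$ are at distance at least $h$ from $x_i$. Thus

$$\mu\le\sum_l\pi_lu(x_l)-\sum_{k\le M}u(s_k)
=\sum_l\Big(\pi_l-\frac1r\Big)u(x_l)+\sum_{k\le M}\frac1r\sum_{x_l\in(s_k,s_{k+1})}\big(u(x_l)-u(s_k)\big).$$

On $[0,1]$ we have $|u|\le\log(1/h)$, so by (5) the first sum is at most $3\log(1/h)$. The cells are disjoint, so the second sum is at most the positive variation of $u$ on $[0,1]$, which is at most $2\log(1/h)$. Hence $\mu\le5\log(1/h)$, and (6) gives (4).

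**Step 4: conclusion.** The anchor rows of $\widetilde\Gamma$ form a square matrix with diagonal $-1/h$. The off-diagonal entries of its symmetric part satisfy

$$0<\frac{h}{(s_k-s_l)^2-h^2}\le\frac1{35h(k-l)^2}.$$

Their row sums are below $1/(2h)$, so this square matrix has smallest singular value at least $1/(2h)$. With $d^*=\max_{i\le t}d_i$, (4) now gives $\sigma_{\min}(R_0)\ge\sqrt{d^*/r}\,h^4/2$.

Let $\Phi$ be $\sqrt r$ times the first $t$ rows of $\Psi$, and set $\Delta={\rm diag}(\sqrt{d^*/d_i})$ and $R=R_0/\sqrt{rd^*}$. These have the stated properties. $\square$

Next we use the following theorem of Bandeira, Boedihardjo and van Handel [17]. Let $Z=Z_0+\sum_k\xi_kZ_k$, with symmetric $d\times d$ coefficients and independent standard Gaussians $\xi_k$. Let $Z_{\rm free}=Z_0\otimes1+\sum_kZ_k\otimes\mathsf s_k$, where $(\mathsf s_k)$ is a free semicircular family. Put $\sigma^2=\|\sum_{k\ge1}Z_k^2\|$, and let $v^2$ be the norm of the covariance matrix of the entries of $Z$. Then, with probability at least $1-e^{-x^2}$, every eigenvalue of $Z$ is within

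$$C\big((v\sigma)^{1/2}(\log d)^{3/4}+vx\big) \tag{7}$$

of the spectrum of $Z_{\rm free}$. Our passage from (7) to a smallest singular value also follows the approach of [17].

**Theorem 1.** *Let the $s_k$ form a $(p,\delta)$-partition, let $\Lambda={\rm diag}(\lambda_1,\dots,\lambda_t)$, and let $W\in\mathbb R^{t\times L}$ be standard Gaussian. Let $0<\varepsilon<1$ and assume that*

$$L\ge p+C_0\big(L\log(2LM/\varepsilon)\big)^{3/4}. \tag{8}$$

*Then, with probability at least $1-\varepsilon$, the matrix $K=[(s_1I-\Lambda)^{-1}W,\dots,(s_MI-\Lambda)^{-1}W]$ satisfies*

$$\sigma_t(K)\ge\frac{\delta^4}{81(p+1)}.$$

*Proof.* We may assume that the $\lambda_i$ are distinct. The general case follows by perturbing them, decreasing $\delta$ slightly and passing to the limit.

Let $D_1,\dots,D_L$ be the diagonal matrices formed from the columns of $W$. By Lemma 1, up to a column permutation,

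$$K=\Delta X(I_L\otimes R),\qquad X=[D_1\Phi,\dots,D_L\Phi].$$

It therefore suffices to show that $\sigma_t(X)\ge2$.

Write $X=\sum_{i,j}w_{ij}X_{ij}$ with $X_{ij}=e_i(e_j\otimes\varphi_i)^{\rm T}$, where $\varphi_i^{\rm T}$ is the $i$th row of $\Phi$. The $X_{ij}$ are orthonormal in the Frobenius inner product, and

$$\sum X_{ij}X_{ij}^{\rm T}=LI,\qquad \sum X_{ij}^{\rm T}X_{ij}=I_L\otimes\Phi^{\rm T}\Phi\preceq rI .$$

Realize the semicircular family as $\mathsf s_k=\mathsf l_k+\mathsf l_k^*$, with creation operators satisfying $\mathsf l_k^*\mathsf l_{k'}=\delta_{kk'}$. Then $X_{\rm free}^*=U+U'$, where

$$U=\sum X_{ij}^{\rm T}\otimes\mathsf l_{ij},\qquad U'=\sum X_{ij}^{\rm T}\otimes\mathsf l_{ij}^*,\qquad U^*U=LI,\qquad U'U'^*\preceq rI .$$

Hence $X_{\rm free}X_{\rm free}^*\succeq\gamma^2I$ with $\gamma=\sqrt L-\sqrt r$. Consider

$$Z=\begin{bmatrix}\gamma I&X\\X^{\rm T}&-\gamma I\end{bmatrix}.$$

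For $-\gamma<\theta<\sqrt2\gamma$, the Schur complement of the lower right block of $Z_{\rm free}-\theta I$ is at least $(2\gamma^2-\theta^2)/(\gamma+\theta)>0$. So $Z_{\rm free}$ has no spectrum in $(-\gamma,\sqrt2\gamma)$.

For this $Z$ we have $\sigma^2=L$, $v^2=2$ and $d\le2LM$. By (8),

$$\gamma\ge\frac{L-r}{2\sqrt L}\ge\frac{C_0-1}{2}\,L^{1/4}\log^{3/4}(2LM/\varepsilon).$$

If $C_0$ is large enough, then $\gamma\ge4$, and (7) with $x^2=\log(1/\varepsilon)$ is at most $\gamma/4$. The number $\sqrt{\gamma^2+\sigma_t(X)^2}$ is an eigenvalue of $Z$, so with probability at least $1-\varepsilon$ it is at least $(\sqrt2-1/4)\gamma$. This gives $\sigma_t(X)\ge\gamma/2\ge2$. $\square$

**Theorem 2.** *Let the $s_k$ form a $(p,\delta)$-partition and lie at distance at least $\delta$ from all eigenvalues of $H$, and assume (8). Suppose that $|f|\ge1/2$ at the target eigenvalues and $|f|\le\phi$ at the others. Let Step 3 of Algorithm 1 be applied to $\widehat S+E$, and put*

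$$\zeta=\phi\sqrt M\,\|V_{\rm in}\|/\delta+\|E\|.$$

*With probability at least $1-\varepsilon$, the following holds: if $\zeta<\kappa/2$, then $\mathcal R(\widetilde V)$ is $(2\zeta/\kappa)$-accurate.*

*Proof.* Let $P$ be the orthogonal projector onto $\mathcal U$. By (2) and Theorem 1, $P\widehat S$ has rank $t$ and $\sigma_t(P\widehat S)\ge\kappa$. Also by (2), $\|\widehat S+E-P\widehat S\|\le\zeta$. Thus exactly $t$ singular values of $\widehat S+E$ exceed $\kappa/2$, and

$$\|(I-P)\widetilde V\|\le\frac{\|(I-P)(\widehat S+E)\|}{\kappa/2}\le\frac{2\zeta}{\kappa}.\qquad\square$$

In particular, the truncation leaves no spurious directions.

### 3.3 Construction of the transformation and total cost

We first record a filter obtained by classical sinc quadrature [18].

**Lemma 2.** *Let $\delta,\phi\in(0,1/2)$ and $x\in\Omega$. There is a filter $f_x$ with $N=O(\log^2(1/(\delta\phi)))$ nodes such that $|f_x|\le2$ on $\mathbb R$, and $|f_x-\mathbf 1_{[\alpha,x]}|\le\phi$ at all points of $[0,1]$ at distance at least $\delta/2$ from $\alpha$ and $x$. Moreover, $|\omega_j|$ and $|{\rm Im}\,z_j|^{-1}$ are at most $(\delta\phi)^{-C}$.*

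*Proof.* Let

$$q(y)=\frac{\tau}{\pi}\sum_{|j|\le J}\frac{2ye^{j\tau}}{y^2+e^{2j\tau}}={\rm sign}(y)\,\frac\tau\pi\sum_{|j|\le J}{\rm sech}(j\tau-\log|y|).$$

By Poisson summation, the corresponding sum over all $j\in\mathbb Z$ differs from ${\rm sign}(y)$ by at most $2\sum_{k\ge1}{\rm sech}(\pi^2k/\tau)$. For $\delta/2\le|y|\le1$, the omitted terms contribute at most $8e^{-J\tau}/(\pi\delta)$. Both errors are at most $\phi/2$ when $\tau=1/\log(1/\phi)$ and $J=\lceil\tau^{-1}\log(8/(\delta\phi))\rceil$. All terms have the same sign, so $|q|\le2$. Take $f_x(y)=(q(y-\alpha)-q(y-x))/2$. $\square$

The quantiles are needed only roughly, so one random vector suffices to find them.

**Algorithm 2** (quantile transformation).
*Input:* a step $\nu$ and parameters $\delta,\phi$.

1. Draw a standard Gaussian vector $w$. Define $\widetilde F(x)=w^{\rm T}f_x(H)w$, so that $\widetilde F(\alpha)=0$.
2. Set $M=1+\max\{0,\lfloor\widetilde F(\beta)/\nu\rfloor\}$, $s_1=\alpha$ and $s_{M+1}=\beta$.
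3. For $k=1,\dots,M-1$ in parallel, bisect $\Omega$ while maintaining $\widetilde F(x^-)<k\nu\le\widetilde F(x^+)$, until $x^+-x^-\le\delta$. Draw $s_{k+1}$ uniformly from $[x^-,x^+]$.

**Theorem 3.** *Let $\varepsilon,\delta\in(0,1/2)$, $\eta\in(0,1]$ and $\ell=\log(n/(\varepsilon\delta))$. Let a bound $\bar t$ be given with $\max\{t,\,C(\ell/\eta)^5\}\le\bar t\le n$. Assume that*

- *(A1) no eigenvalue of $H$ is within $\delta$ of $\alpha$ or $\beta$;*
- *(A2) every interval of length $\delta$ contains at most $c\eta^2\bar t/\ell^2$ target eigenvalues.*

*Then, with probability at least $1-\varepsilon$, Algorithm 2 followed by Algorithm 1 returns an $\varepsilon$-accurate subspace using at most $(1+\eta)\bar t$ solves. Algorithm 2 uses $O(\ell^5/\eta)$ of them, in $O(\ell)$ parallel rounds. The others form one parallel sweep with $O(\ell^2/\eta)$ shifts.*

*Proof.* After dividing $\eta$ by a constant, it suffices to prove the bound $(1+O(\eta))\bar t$ when $\eta$ is small, $\bar t\ge(\ell/\eta)^5$ and $c=1$. Set $\nu=\eta\bar t/\ell^2$ and $\phi=e^{-C_2\ell}$, with $C_2$ large. The bound in (A2) is then $\eta\nu$, and

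$$\sqrt{\bar t\ell}\le\eta\nu,\qquad(\nu\ell)^{3/4}\le\eta\nu. \tag{9}$$

We exclude four events, each of probability at most $\varepsilon/4$.

*Counting.* Let $w_i$ be the coordinates of $w$ along the target eigenvectors. By chi-square tail bounds and a union bound, outside the first event we have $\phi\|w\|^2\le1$ and

$$\Big|\sum_{i\le k}(w_i^2-1)\Big|=O(\sqrt{\bar t\ell})\qquad\text{for all }k\le t .$$

Fix $x\in\Omega$. By (A1), the eigenvalues within $\delta/2$ of $x$ are target eigenvalues. By (A2) and (9), their weights $w_i^2$ sum to $O(\eta\nu)$. At all other eigenvalues the filter is accurate to $\phi$. Hence

$$|\widetilde F(x)-F(x)|\le C_1\eta\nu\qquad\text{for all }x\in\Omega\text{ simultaneously}. \tag{10}$$

*The partition.* By (10) and (A2),

$$|F(s_{k+1})-k\nu|\le(C_1+1)\eta\nu\quad(k<M),\qquad F(\beta)\le(M+C_1\eta)\nu .$$

For small $\eta$, the $s_k$ are therefore increasing, every cell except possibly the last contains an eigenvalue, and $M\le\bar t/\nu+2$. No cell contains more than $p=\lceil(1+2(C_1+1)\eta)\nu\rceil$ eigenvalues.

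There are at most $n$ random poles, each uniform on an interval of length at least $\delta/2$. Put $\delta'=\varepsilon\delta/(64n^2)$. Outside the second event, they are all at distance at least $2\delta'$ from the spectrum and from $\beta$. Then the $s_k$ form a $(p,\delta')$-partition to which Theorem 2 applies.

*The sweep.* By (9), some $L=(1+O(\eta))\nu$ satisfies (8) with $\varepsilon/4$ in place of $\varepsilon$. Run Algorithm 1 with this $L$, the parameter $\delta'$ and the filter $f_\beta$. The third event is the failure of Theorem 2. The fourth is $\|V_{\rm in}\|^2>4nL/\varepsilon$, which is controlled by Markov's inequality. Outside these events, $\kappa^{-1}$ and $\sqrt M\|V_{\rm in}\|/\delta'$ are $e^{O(\ell)}$. So $2\zeta/\kappa\le\varepsilon$ if $C_2$ is large enough.

*The cost.* We have $N=O(\ell^2)$ and $M\le\ell^2/\eta+2$. The sweep costs

$$(M+N)L\le\Big(\frac{\ell^2}\eta+O(\ell^2)\Big)(1+O(\eta))\frac{\eta\bar t}{\ell^2}=(1+O(\eta))\bar t .$$

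Algorithm 2 evaluates $\widetilde F$ at $O(M\ell)$ points in $O(\ell)$ rounds. This costs $O(\ell^5/\eta)=O(\eta\bar t)$ solves. $\square$

### 3.4 Practical techniques

#### 3.4.1 Inexact solves

**Proposition 1.** *Theorem 3 remains true if each solve is exact only for a matrix within $e^{-C\ell}$ of $H$. The perturbation may differ from one solve to the next. The other operations are assumed exact.*

*Proof.* Outside the excluded events, every shift is at distance $e^{-O(\ell)}$ or more from the spectrum. The right-hand sides, the weights, the coefficients in (1) and the number of terms are all $e^{O(\ell)}$. For large $C$, the error in each value of $\widetilde F$ is therefore at most one, which is absorbed in (10). The error in $\widehat S$ is at most $\varepsilon\kappa/4$, which is covered by Theorem 2. $\square$

Thus the solver needs $O(\ell)$ correct digits, however many moments are used.

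#### 3.4.2 Singular triplets without separation assumptions

Conditions (A1) and (A2) can be enforced by a random diagonal perturbation, as was done for Krylov methods in [19]. The shifted systems keep their sparsity pattern.

**Corollary 1.** *Let $\|A\|\le1/2$, $0<2\varepsilon\le a<b\le1/2$, $\eta\in(0,1]$ and $\ell=\log(n/\varepsilon)$. Let $\bar t$ be a given upper bound on the number of singular values in $[a-\varepsilon,b+\varepsilon]$. With probability at least $1-\varepsilon$,*

$$(1+\eta)\bar t+O\big((\ell/\eta)^5\big)$$

*solves with a fixed random diagonal perturbation of $A^{\rm T}A$, followed by Step 4 of Algorithm 1, give triplets $(\widehat\sigma_i,\widehat u_i,\widehat v_i)$, $i\in\mathcal I$. The set $\mathcal I$ contains every $i$ with $\sigma_i\in[a,b]$, both families of vectors are orthonormal, and*

$$|\widehat\sigma_i-\sigma_i|\le\varepsilon,\qquad A\widehat v_i=\widehat\sigma_i\widehat u_i,\qquad\|A^{\rm T}\widehat u_i-\widehat\sigma_i\widehat v_i\|\le\varepsilon .$$

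*All but $O(\ell^5/\eta)$ of the solves form one parallel sweep with $O(\ell^2/\eta)$ shifts.*

*Proof.* Put $\tau=\varepsilon a/8$, $\Omega=[a^2,b^2+\tau]$ and $H=A^{\rm T}A+D$, where $D$ is diagonal with independent entries uniform on $[0,\tau]$. By [20, Corollary 2.4], an interval $J$ contains at least $k$ eigenvalues of $H$ with probability at most $(n|J|/\tau)^k/k!$.

Take $\delta=\varepsilon\tau^2/(12n^2)$. Apply this estimate with $k=1$ around the two end points, and with $k=2$ to overlapping intervals of length $2\delta$ covering $[0,1]$. With probability at least $1-\varepsilon/2$, (A1) holds and no interval of length $\delta$ contains two eigenvalues.

Apply Theorem 3 with accuracy $\tau$. Its logarithmic parameter is $O(\ell)$. If necessary, increase $\bar t$ to the threshold required there; then (A2) holds. If the resulting $\bar t$ exceeds $n$, use instead $n$ solves at the shift $-1$, which determine $H$.

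Index the eigenvalues of $H$ in the same order as the $\sigma_i$, and let $\mathcal I$ index those in $\Omega$. By Weyl's inequality, $\mathcal I$ contains all $i$ with $\sigma_i\in[a,b]$, and only indices with $\sigma_i\in[a-\varepsilon,b+\varepsilon]$. If $\mathcal I$ is empty, then $\|\widehat S\|\le\zeta<\kappa/2$ and nothing is returned.

Otherwise, choose an orthonormal basis $V_0$ of $\mathcal U$ with $\|\widetilde V-V_0\|\le\sqrt2\tau$, and put $B_0=V_0^{\rm T}HV_0$. Since $\|H\|\le1/2$,

$$\|A^{\rm T}A\widetilde V-\widetilde VB_0\|\le\tau+\sqrt2\tau\le3\tau .$$

The Ritz pairs of $A^{\rm T}A$ on $\mathcal R(\widetilde V)$ therefore have residuals at most $3\tau$, and $|\widehat\sigma_i^2-\sigma_i^2|\le4\tau$. Both $\sigma_i$ and $\widehat\sigma_i$ are at least $a/2$. The claims follow with $\widehat u_i=A\widehat v_i/\widehat\sigma_i$. $\square$

## 4 Lower bounds

In this section an algorithm accesses $H$ only through exact solves at shifts outside the spectrum, and it outputs a subspace. It may be randomized and adaptive, and all other computation is free. A solve also reveals $Hx=zx-y$, so Rayleigh–Ritz steps on computed solutions are allowed.

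Let $\Omega=[1/8,5/8]$. Let $\mathcal H$ be the class of symmetric $n\times n$ matrices with $t$ eigenvalues in $[1/4,1/2+\varepsilon]$, at least $\varepsilon/(4t)$ apart, and all others in $[3/4,1]$. Each such matrix has the form $A^{\rm T}A$. With $\delta=\varepsilon/(5t)$, it satisfies (A1), and also (A2) in the range of $\bar t$ allowed in Theorem 3.

**Theorem 4.** *Let $0<\varepsilon\le c$ and $n\ge C(t\log(1/\varepsilon))^2$. Suppose that an algorithm makes at most $Q$ solves and, for every $H\in\mathcal H$, returns an $\varepsilon$-accurate subspace with probability at least $2/3$. Then:*

- *(a) $Q\ge t$.*
- *(b) If its sequence of shifts is chosen independently of $H$, then $Q\ge c\,t\log(1/\varepsilon)$.*
- *(c) If it uses at most $N_{\rm f}\le t/2$ distinct shifts, chosen adaptively, then $Q\ge c\,t\log(1/\varepsilon)/N_{\rm f}$.*

We may assume that $1\le Q\le t\log(1/\varepsilon)$; an algorithm without solves fails on a randomly rotated matrix. Put $L=Q+t$.

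The hard matrices are $H=O\Lambda O^{\rm T}$, with $O$ Haar distributed and $\Lambda$ now an $n\times n$ diagonal matrix. Its *exterior* eigenvalues are $2Q$ equally spaced points $\xi$ of $[3/4,1]$, at least $1/(8Q)$ apart, each of multiplicity at least $n/(4Q)$. The target eigenvalues are chosen later.

The first lemma is the rotation argument familiar from lower bounds for matrix–vector products [21, 22].

**Lemma 3.** *The run of the algorithm can be coupled with a matrix $G\in\mathbb R^{n\times L}$ of independent $N(0,1/n)$ entries so that the output $\widehat{\mathcal U}$ satisfies $O^{\rm T}\widehat{\mathcal U}\subset\mathcal K_Q$. Here, over $\mathbb C$,*

$$\mathcal K_0=\mathcal R(G),\qquad\mathcal K_j=\mathcal K_{j-1}+\mathbb C\,(z_jI-\Lambda)^{-1}y_j,\qquad y_j\in\mathcal K_{j-1}, \tag{11}$$

*and the $z_j$ are the shifts used, a complex solve being listed together with its conjugate.*

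*Proof.* Reveal $O$ gradually. At each time it is known on a real subspace $\mathcal V$. Conditionally on everything revealed, it is a uniformly random isometry from $\mathcal V^\perp$ to $(O\mathcal V)^\perp$.

Suppose that a right-hand side $y$ has a nonzero component $y_\perp$ orthogonal to $O\mathcal V$; real and imaginary parts are treated in turn. Then $O^{\rm T}y_\perp/\|y_\perp\|$ is uniform on the unit sphere of $\mathcal V^\perp$. Generate it by projecting the next unused column of $G$ onto $\mathcal V^\perp$ and normalizing, and add it to $\mathcal V$.

Now $x=(zI-\Lambda)^{-1}O^{\rm T}y$ is determined. Add its real and imaginary parts to $\mathcal V$, and reveal $O$ on them using independent randomness. This gives the answer $Ox$.

Finally, treat a basis of the output like $t$ further right-hand sides. At most $L$ columns of $G$ are used, and $\mathcal V$ always lies in the current space (11). $\square$

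Let $G_\xi$ be the rows of $G$ belonging to the eigenvalue $\xi$. Each exterior block has at least a large constant times $L$ rows. By the standard bounds for singular values of Gaussian matrices, with probability at least $0.9$,

$$\|G\|\le2,\qquad G_\xi^{\rm T}G_\xi\succeq\frac1{16Q}I\quad\text{for every exterior }\xi. \tag{12}$$

The next lemma is deterministic. It says that a cluster can be resolved cheaply only if many shifts are close to it.

**Lemma 4.** *Assume (12), and let $\mathcal K_Q$ be any space of the form (11). Let $\lambda\in[1/4,1/2]$. Suppose that $k$ eigenvalues lie in $[\lambda,\lambda+\varepsilon/4]$, and that every unit vector of their invariant subspace is within $\varepsilon$ of $\mathcal K_Q$. Then*

$$k\log\frac1{2\varepsilon^2}\le CL+2\sum_{j}\log\frac{1+|z_j|}{|z_j-\lambda|}. \tag{13}$$

*Proof.* We may assume that $\lambda\ne z_j$ for all $j$. Delete the coordinates of the other target eigenvalues; this preserves the hypotheses. Discard the steps of (11) that do not increase the dimension, which is harmless because every term of the sum in (13) is nonnegative.

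Then $\mathcal K=\mathcal K_Q$ has a basis $[G,X]$ satisfying

$$XT-\Lambda X=GB$$

for some matrix $B$, where $T$ is upper triangular with the remaining shifts on its diagonal. In particular, $X_\xi=G_\xi B(T-\xi I)^{-1}$ for every eigenvalue $\xi$.

Let $P_{\rm e}$ project onto the exterior coordinates, and put $P=I-P_{\rm e}$. The blocks of a vector of $\mathcal K$ have the form $G_\xi\rho(\xi)$, where the entries of $\rho$ are rational functions with numerators of degree at most $Q$. There are $2Q$ exterior points, so $P_{\rm e}$ is injective on $\mathcal K$.

*Comparison of volumes.* Write ${\rm vol}(Z)=\det(Z^*Z)$ and ${\rm vol}_{\rm e}(Z)=\det(Z^*P_{\rm e}Z)$. The generalized Rayleigh quotient $\|Px\|^2/\|P_{\rm e}x\|^2$ on $\mathcal K$ has $k$ nonzero eigenvalues $\mu_i$. By hypothesis, $\mu_i\ge\varepsilon^{-2}-1$.

Let $Y=(\Lambda-\lambda I)X=X(T-\lambda I)-GB$. Then $[G,Y]$ is also a basis of $\mathcal K$. Multiplication by $\Lambda-\lambda I$ multiplies the quotient by at most $\varepsilon^2$. By the minimax principle,

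$$\frac{{\rm vol}[G,Y]}{{\rm vol}_{\rm e}[G,Y]}=\prod_i(1+\mu_i),\qquad\frac{{\rm vol}(Y)}{{\rm vol}_{\rm e}(Y)}\le\prod_i(1+\varepsilon^2\mu_i).$$

We have $(1+\mu_i)/(1+\varepsilon^2\mu_i)\ge1/(2\varepsilon^2)$ and ${\rm vol}[G,Y]\le4^L\,{\rm vol}(Y)$. Choose $E$ so that $P_{\rm e}(G-YE)$ is orthogonal to $P_{\rm e}Y$. Then

$$(2\varepsilon^2)^{-k}\le4^L\,\frac{{\rm vol}_{\rm e}(Y)}{{\rm vol}_{\rm e}[G,Y]}=\frac{4^L}{{\rm vol}_{\rm e}(G-YE)}. \tag{14}$$

*The exterior volume.* The blocks of $G-YE$ are $G_\xi\Theta(\xi)$, where $\Theta(\xi)=I-(\xi-\lambda)B(T-\xi I)^{-1}E$. Moreover,

$$\det\Theta(\xi)=\frac{\chi(\xi)}{\prod_j(z_j-\xi)},\qquad\chi(\xi)=\det\big(T-\xi I-(\xi-\lambda)EB\big).$$

The polynomial $\chi$ has degree at most $Q$, and $\chi(\lambda)=\prod_j(z_j-\lambda)$. Lagrange interpolation at any $Q+1$ exterior points gives

$$|\chi(\lambda)|\le\frac{(8Q)^Q2^Q}{Q!}\max|\chi(\xi)|\le(16e)^Q\max|\chi(\xi)|,$$

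where the maximum is over those points. Hence there are $Q$ exterior points with $|\chi(\xi)|\ge(16e)^{-Q}|\chi(\lambda)|$. Summing over these points, (12) and the concavity of $\log\det$ give

$${\rm vol}_{\rm e}(G-YE)\ge\det\Big(\frac1{16Q}\sum_\xi\Theta(\xi)^*\Theta(\xi)\Big)\ge16^{-L}(16e)^{-2Q}\prod_j\frac{|z_j-\lambda|^2}{(1+|z_j|)^2}.$$

Together with (14), this proves (13). $\square$

*Proof of Theorem 4.* (a) Take any admissible target eigenvalues. If $Q<t$, then $\mathcal K_0$ has codimension less than $t$ in $\mathcal K_Q$. So it meets the complexification of $O^{\rm T}\widehat{\mathcal U}$ in a nonzero vector $x$. Under (12), every $x\in\mathcal K_0$ satisfies $\|P_{\rm e}x\|^2\ge\|x\|^2/32$. The output is thus inaccurate with probability at least $0.9$, a contradiction. Hence $Q\ge t$, and $L\le2Q$.

(b) Draw $\lambda$ uniformly from $[1/4,1/2]$, and space all $t$ target eigenvalues equally in $[\lambda,\lambda+\varepsilon/4]$. The expectation of $\log((1+|z|)/|z-\lambda|)$ is bounded uniformly in $z\in\mathbb C$. The shifts are independent of $\lambda$, so by Markov's inequality the sum in (13) is $O(Q)$ with probability at least $0.9$. With positive probability this bound, (12) and success all occur. Then (13) gives $t\log(1/\varepsilon)=O(Q)$.

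(c) By (a), we may assume that $N_{\rm f}\le\log(1/\varepsilon)$. Take the $2N_{\rm f}$ centres $\lambda=1/4+i/(8N_{\rm f})$, $i=1,\dots,2N_{\rm f}$. Distribute the target eigenvalues among the intervals $[\lambda,\lambda+\varepsilon/4]$, with at least $t/(4N_{\rm f})$ equally spaced eigenvalues in each.

In any run, there are $N_{\rm f}$ centres at distance at least $1/(16N_{\rm f})$ from all shifts. The $i$th nearest of these to a given shift is at distance at least $i/(32N_{\rm f})$. So the average over these centres of the sum in (13) is $O(Q)$. In a successful run satisfying (12), apply Lemma 4 at a centre where the sum is at most its average. This gives $(t/N_{\rm f})\log(1/\varepsilon)=O(Q)$. $\square$

For example, let $\varepsilon=1/t$ and $n=t^3$. By Theorems 3 and 4, the optimal number of solves on $\mathcal H$ is $(1+o(1))t$ as $t\to\infty$. Any method with prescribed shifts needs order $t\log t$ solves. This includes the moment method with any fixed transformation, FEAST with any number of iterations, and rational Krylov methods with prescribed poles. By part (c), a total of $O(t)$ solves also requires at least order $\log t$ distinct shifts.

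## 5 Conclusions

Rational moments with poles at quantiles of the spectrum avoid the exponential ill-conditioning of monomial moments. When the number of target values exceeds a polylogarithmic threshold, the resulting method uses asymptotically one solve per triplet, and almost all solves belong to one parallel sweep. For sufficiently large matrices this count is optimal, while shifts that are not adapted to the spectrum lose a factor of order $\log(1/\varepsilon)$ in the worst case.

The threshold $(\ell/\eta)^5$ is far above the problem sizes in [1], and we have not tried to optimize it. We have counted solves and shifts; the dense projection step is unchanged. Very large multiplicities are handled only through a diagonal perturbation. It remains open whether the oversampling in (8) can be reduced to a logarithmic term, and whether similar results hold for non-normal and nonlinear eigenvalue problems.
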